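# Feature formation in quadratic networks from a single scalar inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadratic network trained from small weights chooses its feature directions before its output grows. Anonymous (2027) proved this for general inputs with finite fourth moments: up to logarithmic times, the student subspace follows an explicit linear flow, with an error no larger in order than the bound on the amplitudes. That proof controls a matrix Riccati equation by a bootstrap. We give a simpler one. We follow a single vector of the student subspace and show that one scalar, which is nonpositive when the vector is close to the linear prediction, satisfies $\dot F\le\mu F$ for a constant $\mu$. The Riccati equation, the bootstrap and the accompanying invertibility argument all disappear. The theorem follows with its explicit constants, at every time and every initialization scale.

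## 1 Introduction

Training can change what a network represents long before it changes what the network predicts (Atanasov et al., 2022). During this silent period the weights are small, so one expects the linearized dynamics to select the features. How long does that description last? The difficulty is that features grow at different exponential rates. An error that is negligible beside the strongest feature may exceed the weakest one.

Anonymous (2027), which we call the source, answers this question for quadratic networks. The first result announced in its abstract is an early direction law for general inputs, stated formally as source Theorem D.2. We take this to be its main theorem. Its proof, the only one we know, writes the student subspace as the graph of an unknown matrix. That matrix obeys a nonlinear equation and could in principle blow up. The proof must therefore assume a bound on it, recover the bound, and check that the graph description survives.

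Here, we avoid the unknown matrix altogether. We adapt the cone inequalities of inertial manifold theory (Mallet-Paret & Sell, 1988; Zelik, 2014) to a cone that moves with the linear flow and widens with the amplitudes. This gives the following.

- We prove source Theorem D.2 in full from the amplitude bound and one linear scalar inequality (Section 3; Theorem B.1).
- The proof never restricts the initialization scale or the time, permits a zero eigenvalue gap, and allows a slightly smaller constant (Section 3.3).
- The same argument needs only the part of the feedback that leaves the student subspace. The exact isotropic law is the case in which this part vanishes (Section 4).

The appendices contain the formal statements and complete proofs. They assume no result of the source.

## 2 Model and the early direction law

Let $x\in\mathbb R^d$ have mean zero, covariance $\Sigma$ and finite fourth moments, and put $Z=xx^\top-\Sigma$. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|\cdot\|$ for the Euclidean or spectral norm. A student with weights $W\in\mathbb R^{d\times k}$ predicts $\langle M,Z\rangle$, where $M=WW^\top$. The teacher predicts $\langle M_\star,Z\rangle$, where $M_\star\succeq0$. For symmetric $A$, the growth matrix is

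$$H_A=\tfrac12\,\mathbb E\big[\langle A,Z\rangle Z\big],\qquad H_\star=H_{M_\star}.$$

The loss $\frac12\mathbb E\langle M-M_\star,Z\rangle^2$ has gradient $4H_{M-M_\star}W$. With time rescaled by four, gradient flow reads

$$\dot W=(H_\star-H_M)W,\qquad W(0)=\sqrt\varepsilon\,U_0\bar S_0^{1/2},\tag{1}$$

where $U_0^\top U_0=I_k$ and $\bar S_0\succ0$.

Let $P(t)$ be the orthogonal projector onto the student subspace, the range of $W(t)$. Dropping the feedback $H_M$ gives the linear subspace, the range of $e^{tH_\star}U_0$, with projector $P_{\rm lin}(t)$. Let $\gamma_1\ge\dots\ge\gamma_d$ be the eigenvalues of $H_\star$, and put $\delta=\gamma_k-\gamma_{k+1}$. Suppose that $\gamma_1>0$ and that $U_0$ has full-rank overlap with the leading $k$ eigenvectors. The early direction law is

$$\|P(t)-P_{\rm lin}(t)\|\le\rho(t),\qquad \rho(t)=D\varepsilon e^{2\gamma_1t},\tag{2}$$

with an explicit constant $D$. When $\delta>0$, the linear subspace approaches the leading eigenspace at rate $\delta$, so the student aligns while its output is still small.

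A direct comparison of the weights does not give (2). It bounds $W-e^{tH_\star}W(0)$ by $O(\varepsilon^{3/2}e^{3\gamma_1t})$. Passing to subspaces divides this by the smallest singular value of the linearized weights, which is of order $\sqrt\varepsilon\,e^{\gamma_kt}$. The result exceeds (2) by the factor $e^{(\gamma_1-\gamma_k)t}$, a power of $1/\varepsilon$ at logarithmic times. A proof at full strength must avoid this loss.

## 3 Feature formation inside a moving cone

### 3.1 The deviation grows at the trailing rate

Fix a combination $w(t)=W(t)c$ of the student's weight vectors. In the eigenbasis of $H_\star$, split it as $w=(p,q)$, where $p$ holds the first $k$ coordinates. The linear subspace consists of the vectors $(p,X(t)p)$ for an explicit bounded matrix $X(t)$. The deviation of $w$ from that subspace is therefore

$$r=q-Xp,\qquad r(0)=0.$$

This change of variables is linear and always defined. With $\Gamma_1,\Gamma_2$ the leading and trailing eigenvalue blocks and $f=-H_Mw=(f_1,f_2)$, it gives

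$$\dot p=\Gamma_1p+f_1,\qquad \dot r=\Gamma_2r+(f_2-Xf_1).\tag{3}$$

Apart from feedback, $p$ grows at rate at least $\gamma_k$ and $r$ at rate at most $\gamma_{k+1}$. The feedback is of order $\rho\|w\|$. Each vector is thus perturbed in proportion to its own length, so weak features never have to be compared with strong ones.

### 3.2 The cone inequality is linear

The condition $\|r\|\le\rho\|p\|$ describes a cone of width $\rho(t)$ around the linear subspace. The vector $w$ lies in this cone exactly when

$$F=\|r\|-\rho\|p\|$$

is nonpositive. Because the feedback is bounded linearly in $\|p\|$ and $\|r\|$, so is $\dot F$. The constant $D$ makes the terms in this bound combine into a multiple of $F$:

$$\dot F\le\mu F\qquad\text{while }\rho\le1.\tag{4}$$

Inequality (4) holds whether or not $w$ is in the cone, so there is no provisional assumption to recover. Since $F$ starts nonpositive, it stays nonpositive, which gives (2) while $\rho\le1$. Once $\rho>1$ there is nothing to prove, because orthogonal projectors are at distance at most one.

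### 3.3 Five steps of the earlier proof are replaced or removed

We keep three elementary ingredients of the source's proof: the amplitude bound, the formula for the linear subspace, and the identity $\|P-Q\|=\|(I-Q)P\|$ for projectors of equal rank. The remaining steps compare as follows.

| Source proof | Present proof |
|---|---|
| Invert the leading block of $W(t)$ and derive a matrix Riccati equation | The linear equations (3) for one vector |
| Apply variation of constants, assuming a bound on the unknown graph | The scalar inequality (4), with no such assumption |
| Choose $\varepsilon$ small and close a bootstrap | Not needed |
| Use a second matrix equation to show that the leading block stays invertible | Not needed |
| Orthonormalize graph frames to convert graph error into projector error | Not needed, since $w-(0,r)$ lies in the linear subspace |

The wider range of validity is a by-product, and it could also be extracted from the source's argument with some care. Our contribution is the simpler proof.

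## 4 Exact formation is the cone of zero width

Feedback that points inside the student subspace only recombines the weight vectors. We can cancel it by letting the coefficients $c$ in $w=Wc$ vary in time. The forcing in (3) then becomes $-(I-P)H_Mw$, so only this transverse part sets the width of the cone.

For isotropic Gaussian inputs, $H_M=M$ and the transverse part is zero. Hence $P=P_{\rm lin}$ throughout training. The same change of coefficients yields the classical closed form for $M(t)$ (Proposition C.1).

Appendix C also records the replicator law and the estimate on fixed time intervals, so that source Theorems B.1, C.1 and D.1 are covered as well. Their original proofs are already short, and we claim no substantial simplification of them.

## 5 Related work

**Alignment from small initialization.** Stöger & Soltanolkotabi (2021) show that early gradient descent in matrix sensing behaves like a power method. Silent alignment was named by Atanasov et al. (2022), and Martin et al. (2026) analyze it in high-dimensional linear networks with whitened inputs. Closed forms for isotropic dynamics appear in work on Oja's flow (Yan et al., 1994) and on quadratic networks (Martin et al., 2024; Ben Arous et al., 2025; Ziyin et al., 2026). The estimate (2), the form of its constant and the amplitude bound are due to Anonymous (2027), the work closest to ours.

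**Perturbed subspace iteration.** Hardt & Price (2014) analyze the noisy power method one vector at a time, bounding the leading component from below and the trailing component from above. We use the same pair of estimates. Their reference subspace is the fixed leading eigenspace, and an induction maintains the overlap with it. Ours is the moving linear subspace, reached through the substitution $r=q-Xp$, which is the classical Riccati change of variables (Reid, 1972).

**Invariant cones.** Cone invariance is a standard route to inertial manifolds (Mallet-Paret & Sell, 1988; Robinson, 1993). Deriving it from a single differential inequality is also known (Zelik, 2014, Section 2.7; Kostianko & Zelik, 2015, Section 4), and we borrow that idea. In those formulations the cone is fixed and defined by a quadratic form. Here it turns with the linear flow and has width proportional to $\varepsilon e^{2\gamma_1t}$, so its invariance is itself the required error bound.

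## 6 Conclusion

The early direction law follows from two linear scalar inequalities. One bounds the total amplitude. The other keeps every student vector inside a cone whose width is proportional to that bound. The argument becomes uninformative when the width reaches one, so it does not describe the later reorganization of features for general inputs.

## AI use statement

This paper was written by an AI system. It relies on no numerical experiments.

## A Amplitudes and projector distance

Both facts in this appendix are also used by the source. We prove them for completeness. Set

$$a_0=\operatorname{tr}\bar S_0,\qquad L_H=\tfrac12\mathbb E\|Z\|_F^2.$$

**Lemma A.1** (Amplitude and feedback bounds)**.** *The solution of (1) exists and has rank $k$ for all $t\ge0$. It satisfies*

$$\operatorname{tr}M(t)\le a_0\varepsilon e^{2\gamma_1t},\qquad \|H_{M(t)}\|\le L_H\operatorname{tr}M(t).$$

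*Proof.* We have $M\succeq0$ and $\langle M,H_M\rangle=\frac12\mathbb E\langle M,Z\rangle^2\ge0$. Hence

$$\tfrac{d}{dt}\operatorname{tr}M=2\langle M,H_\star\rangle-2\langle M,H_M\rangle\le2\gamma_1\operatorname{tr}M.$$

This gives the first bound, and global existence because $\operatorname{tr}M=\|W\|_F^2$. Cauchy–Schwarz gives $\|H_M\|\le L_H\|M\|_F\le L_H\operatorname{tr}M$. For $c\ne0$, the vector $W(t)c$ solves a homogeneous linear equation from a nonzero initial value, so it never vanishes. □

**Lemma A.2** (Distance between projectors)**.** *Orthogonal projectors $P,Q$ of equal rank satisfy $\|P-Q\|=\|(I-Q)P\|\le1$.*

*Proof.* Let $U,U'$ be orthonormal frames for the two ranges. The square matrices $U^\top U'$ and $U'^\top U$ have the same least singular value $\sigma$. Thus $(I-Q)P$ and $Q(I-P)$ both have norm $s=\sqrt{1-\sigma^2}$. The two terms of $(P-Q)v=(I-Q)Pv-Q(I-P)v$ are orthogonal, so

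$$\|(P-Q)v\|^2\le s^2\|Pv\|^2+s^2\|(I-P)v\|^2=s^2\|v\|^2.$$

The reverse inequality follows from $(I-Q)P=(P-Q)P$. □

## B The early direction law for general inputs

Write $H_\star=V_1\Gamma_1V_1^\top+V_2\Gamma_2V_2^\top$, where $(V_1,V_2)$ is orthogonal, $\Gamma_1=\operatorname{diag}(\gamma_1,\dots,\gamma_k)$ and $\Gamma_2=\operatorname{diag}(\gamma_{k+1},\dots,\gamma_d)$. Put $P_H=V_1V_1^\top$ and $\delta=\gamma_k-\gamma_{k+1}\ge0$.

**Theorem B.1** (Early direction law)**.** *Suppose that $1\le k<d$, that $\gamma_1>0$, and that $V_1^\top U_0$ is invertible. Let $X_0=(V_2^\top U_0)(V_1^\top U_0)^{-1}$, take any $R\ge\sqrt{1+\|X_0\|^2}$, and set*

$$D=\frac{L_Ha_0(1+R)^2}{2\gamma_1+\delta}.$$

*Then, for every $\varepsilon>0$ and every $t\ge0$,*

$$\operatorname{tr}M(t)\le a_0\varepsilon e^{2\gamma_1t},\tag{5}$$

$$\|P(t)-P_{\rm lin}(t)\|\le D\varepsilon e^{2\gamma_1t},\tag{6}$$

$$\|P(t)-P_H\|\le\|X_0\|e^{-\delta t}+D\varepsilon e^{2\gamma_1t}.\tag{7}$$

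*For $\varepsilon\le1$, put $t_\varepsilon=\log(1/\varepsilon)/(2\gamma_1+\delta)$ and $\alpha=\delta/(2\gamma_1+\delta)$. Then $\operatorname{tr}M(t_\varepsilon)\le a_0\varepsilon^\alpha$ and $\|P(t_\varepsilon)-P_H\|\le(\|X_0\|+D)\varepsilon^\alpha$.*

Source Theorem D.2 is the case $R=1+\|X_0\|$ and $\delta>0$, restricted to small $\varepsilon$ and to $t\le b\log(1/\varepsilon)$ with $b<1/(2\gamma_1)$.

*Proof.* Lemma A.1 gives (5). Put $g=2\gamma_1+\delta$ and $\rho(t)=D\varepsilon e^{2\gamma_1t}$. Bounds (6) and (7) are trivial when $\rho>1$. Since $\rho$ is nondecreasing, we may work on the initial interval where $\rho\le1$.

Use coordinates in the basis $(V_1,V_2)$. The range of $U_0$ is $\{(p,X_0p)\}$, so the linear subspace at time $t$ is $\{(p,Xp)\}$, where

$$X(t)=e^{t\Gamma_2}X_0e^{-t\Gamma_1},\qquad\|X(t)\|\le\|X_0\|e^{-\delta t}.$$

Fix $c\in\mathbb R^k$ and define

$$w=Wc=(p,q),\qquad f=\dot w-H_\star w=(f_1,f_2),\qquad r=q-Xp,\qquad F=\|r\|-\rho\|p\|.$$

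From $\dot X=\Gamma_2X-X\Gamma_1$ we get $\dot p=\Gamma_1p+f_1$ and $\dot r=\Gamma_2r+f_2-Xf_1$. Cauchy–Schwarz gives $\|f_2-Xf_1\|\le R\|f\|$. Hence, almost everywhere,

$$\tfrac d{dt}\|p\|\ge\gamma_k\|p\|-\|f\|,\qquad\tfrac d{dt}\|r\|\le\gamma_{k+1}\|r\|+R\|f\|.$$

(Both norms are Lipschitz in $t$. Where one vanishes and is differentiable, its derivative is zero and its inequality still holds.) Using $\dot\rho=2\gamma_1\rho$ and $\rho\le1$, we obtain

$$\dot F\le\gamma_{k+1}F-g\rho\|p\|+(1+R)\|f\|.\tag{8}$$

Since $f=-H_Mw$, Lemma A.1 and the definition of $D$ give $\|f\|\le g\rho\|w\|/(1+R)^2$. Since $w=(p,Xp)+(0,r)$, we have $\|w\|\le R\|p\|+\|r\|$. Using $\rho\le1$ once more,

$$(1+R)\|f\|\le\frac{g}{1+R}\big(R\rho\|p\|+\|r\|\big)=g\rho\|p\|+\frac{g}{1+R}F.\tag{9}$$

Substituting (9) into (8) cancels $g\rho\|p\|$ and leaves

$$\dot F\le\mu F,\qquad\mu=\gamma_{k+1}+\frac g{1+R}.$$

So the Lipschitz function $e^{-\mu t}F$ is nonincreasing. It starts nonpositive because $r(0)=0$. Therefore $\|r\|\le\rho\|p\|\le\rho\|w\|$, and

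$$\|(I-P_{\rm lin})w\|\le\|r\|\le\rho\|w\|,\qquad\|(I-P_H)w\|=\|Xp+r\|\le\big(\|X_0\|e^{-\delta t}+\rho\big)\|w\|.$$

As $c$ varies, $w(t)$ ranges over the student subspace, so Lemma A.2 gives (6) and (7). The last claim follows from $e^{-\delta t_\varepsilon}=\varepsilon e^{2\gamma_1t_\varepsilon}=\varepsilon^\alpha$. □

## C Exact formation and the companion statements

Nothing in this appendix is needed for Theorem B.1. Unless stated otherwise, $1\le k\le d$ and $U_0$ is an arbitrary orthonormal frame. Write $S_0=\varepsilon\bar S_0$.

**Proposition C.1** (Only transverse feedback matters)**.**

1. *Assume the hypotheses of Theorem B.1. If $\|(I-P)H_MP\|\le L\operatorname{tr}M$ along the trajectory, its conclusions hold with $L$ in place of $L_H$.*
2. *If $(I-P)H_MP=0$ along the trajectory, then $P(t)=P_{\rm lin}(t)$ for all $t\ge0$.*
3. *For $x\sim\mathcal N(0,I)$, part 2 applies with $H_\star=M_\star$. Moreover, with $Y(t)=e^{tM_\star}U_0$,*

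$$M(t)=Y(t)\Big(S_0^{-1}+2\int_0^tY(s)^\top Y(s)\,ds\Big)^{-1}Y(t)^\top.$$

*Proof.* Solve the linear equation

$$\dot C=(W^\top W)^{-1}W^\top H_MW\,C,\qquad C(0)=S_0^{-1/2}.$$

Its solution is invertible, so $Y=WC$ spans the student subspace. It satisfies

$$\dot Y=H_\star Y-(I-P)H_MY,\qquad Y(0)=U_0.$$

For part 1, take $w=Yc$ in the proof of Theorem B.1. Then $\|f\|\le L\operatorname{tr}(M)\|w\|$, and this bound is the only property of $f$ used there. In part 2, the equation for $Y$ gives $Y=e^{tH_\star}U_0$.

In part 3, the Gaussian moments $\mathbb E[x_ix_jx_ax_b]=I_{ij}I_{ab}+I_{ia}I_{jb}+I_{ib}I_{ja}$ give $H_A=A$. Thus $(I-P)H_M=0$ and $\dot C=W^\top WC$. The matrix $N=C^\top C$ then satisfies $\dot N=2Y^\top Y$ and $N(0)=S_0^{-1}$, while $M=YN^{-1}Y^\top$. □

**Proposition C.2** (Replicator law)**.** *For a set $J$ of $k$ indices, let $V_J$ collect the corresponding eigenvectors of $H_\star$, and let $E_J=\sum_{j\in J}\gamma_j$. Let $U(t)$ be an orthonormal frame of the linear subspace. The overlaps $\pi_J=\det(V_J^\top U)^2$ satisfy*

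$$\pi_J(t)=\frac{\pi_J(0)e^{2E_Jt}}{\sum_{J'}\pi_{J'}(0)e^{2E_{J'}t}}.$$

*Proof.* We follow the source. With $Y=e^{tH_\star}U_0$,

$$\pi_J(t)=\frac{\det(V_J^\top Y)^2}{\det(Y^\top Y)}=\frac{\pi_J(0)e^{2E_Jt}}{\det(Y^\top Y)}.$$

The Cauchy–Binet formula gives $\sum_J\pi_J=\det(U^\top U)=1$, which identifies the denominator. □

**Proposition C.3** (Fixed time intervals)**.** *For each $T<\infty$, uniformly on $[0,T]$,*

$$\|W(t)-e^{tH_\star}W(0)\|_F=O(\varepsilon^{3/2}),\qquad\|P(t)-P_{\rm lin}(t)\|=O(\varepsilon).$$

*Proof.* This is the direct comparison of Section 2, as in the source. Put $h=\|H_\star\|$ and $W_{\rm lin}=e^{tH_\star}W(0)$. Variation of constants and Lemma A.1 give

$$\|W-W_{\rm lin}\|_F\le Te^{hT}L_H\big(a_0\varepsilon e^{2hT}\big)^{3/2}.$$

Also $\|W_{\rm lin}c\|\ge e^{-hT}\sqrt{\varepsilon\lambda_{\min}(\bar S_0)}\,\|c\|$ for every $c$. Hence

$$\|(I-P)W_{\rm lin}c\|\le\|(W_{\rm lin}-W)c\|=O(\varepsilon)\,\|W_{\rm lin}c\|,$$

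and Lemma A.2 gives the projector bound. □
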